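# When Plans Distinguish Nearly Uniform Bayes Nets

Claude

*Autonomous unpublished manuscript*

**Abstract**

We consider the complexity of comparing the optimal value functions of two dynamic Bayes nets in which every node is binary, has at most $k$ state parents, and has all its table entries within $\delta/2$ of $1/2$. Actions are settings of action variables, the utility depends on a bounded number of nodes, and the horizon is written in binary. For rational $\delta\in(0,1)$ with $(k-1)\delta>1$, the problem is EXP-complete. This holds even with a gap of nearly 1 per step, and even if the nets differ by an exponentially small amount in a single entry. When $k\delta\le 1$, the per-step difference can be approximated to any fixed accuracy in polynomial time, so for each $\delta$ only one value of $k$ is left open. For plans that do not observe the state, approximation remains polynomial whenever $k\delta^2<1$.

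Subarea: *belief networks*.

Keywords: *Bayes nets, stochastic planning, computational complexity, sensitivity analysis, noisy computation*.

## 1 Introduction

Two experts who agree on the structure of a Bayes net will seldom agree on its numbers. If the net is to be used for planning, its designer would like to know whether the disagreement matters before trying to resolve it. Dekhtyar, Goldsmith and Pearce [3] turned this question into several decision problems. One of them, $BNValue$, asks whether two sets of tables give nearly the same optimal value at every state. They proved it $\mathrm{coNP}^{\mathrm{PP}}$-hard, and asked which useful categories of nets make such comparisons easy.

Their paper suggests a candidate. Its hardness proofs use tables full of zeros and ones, and compare nets that contradict each other outright. Its worked example is quite different: the nodes are binary and have few parents, most probabilities are moderate, and the experts differ only slightly. Nets of that kind seem likely to forget their past quickly, and experiments on diagnosis have found inference to be insensitive to imprecise numbers [8]. We therefore ask:

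> How weak must the dependencies in a Bayes net be before two sets of tables become easy to compare?

Suppose that each node has at most $k$ parents among the state variables, and that every table entry lies in $[(1-\delta)/2,(1+\delta)/2]$. A theorem of Evans and Schulman [4] implies that, when $k\delta^2<1$, such a net forgets its starting state exponentially fast under every fixed sequence of actions. The net cannot even store one bit by itself, so the usual methods of fault-tolerant computation cannot produce hard instances. One might then expect comparison to be easy up to $k\approx 1/\delta^2$.

We show that the boundary lies at $k\approx 1/\delta$. As in the example of [3], our actions are settings of action variables, which are not counted among the $k$ parents. For fixed $k$, fixed rational $\delta$, utilities that depend on a bounded number of nodes, and horizons in binary, we prove the following.

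1. If $(k-1)\delta>1$, then $BNValue$ is EXP-complete. It remains hard to tell whether the optimal utilities per step differ by at most $0.01$ or by at least $0.98$, even when the nets differ in just one entry, by an exponentially small amount.
2. If $k\delta\le1$, then the difference per step can be approximated to any fixed accuracy in polynomial time, and nets with close tables have close values.
3. If $k\delta^2<1$, then the conclusions of item 2 hold for plans that do not observe the state.

For instance, let all entries lie between $0.45$ and $0.55$. Approximate comparison takes polynomial time with 10 parents per node, and provably does not with 12. For plans that do not observe the state, it takes polynomial time with as many as 99.

Item 1 is the main result. Items 2 and 3 adapt standard arguments, and show how little room it leaves. The idea behind item 1 is that a net too noisy to compute can still *check*. The controller sees the noise and reports it through its actions, and the net is wired so that a seriously false report does damage that cannot be repaired.

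Section 2 defines the model and Section 3 illustrates the idea. Section 4 builds reliable gates from reports, and Section 5 uses them to prove the lower bound. Section 6 treats the tractable cases, and Sections 7 and 8 discuss earlier work and open questions.

## 2 Definitions

We use the two-phase temporal nets of [3].

**Definition 1** A *Bayes net* $B$ has a finite set of binary *nodes* and a finite set of binary *action variables*. A *state* is a setting of the nodes, and an *action* is a setting of the action variables.

Each node $v$ has a set of *parents* among the nodes and a set of *action parents*. An explicit table of rational numbers gives, for each setting of these at time $t$, the probability that $v=1$ at time $t+1$. Given the state and the action, the new values of the nodes are independent.

The *utility* $r$ maps states to $[0,1]$. It is given by a table over some of the nodes, and the number of these nodes is its *scope*.

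**Definition 2** Let $\delta\in(0,1)$ be rational. We call $B$ a *$(k,\delta)$-net* if every node has at most $k$ parents and every entry of every node's table lies in $[(1-\delta)/2,(1+\delta)/2]$.

Thus $k$ bounds the in-degree of the graph on the state variables, and an action selects tables for that graph, as in Definition 2 of [3].

**Definition 3** A *plan* chooses each action as a function of the states seen so far. It is *stationary* if it uses only the current state, and *blind* if it is a fixed sequence of actions. We write $V_B(s,h)$ for the largest expected value of $r(s_1)+\dots+r(s_h)$ over all plans, starting from $s_0=s$. We write $V_B^{\rm blind}(s,h)$ for the largest value over blind plans.

Randomization does not increase $V_B$. In our lower bound the good plans are stationary and the upper bounds on value hold for all plans. Hardness therefore also holds if, as in [3], only stationary plans are admitted.

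**Definition 4** Let $B_1$ and $B_2$ differ only in the tables of their nodes. Put
$$\Delta(B_1,B_2,h)=\frac1h\max_s|V_{B_1}(s,h)-V_{B_2}(s,h)|,$$
and define $\Delta^{\rm blind}$ likewise. The tuple $\langle B_1,B_2,h,\theta\rangle$ belongs to $BNValue$ iff $h\,\Delta(B_1,B_2,h)\le\theta$.

The horizon $h$ is written in binary unless we say otherwise.

## 3 Example

This section is informal, and nothing later depends on it.

A farm has a large number $N$ of fields, each of which is good or poor in a given season. Every season the manager files a report listing the good fields. Each field has an inspector, who compares the report with the truth on 12 assigned fields. The inspector approves if those 12 entries are right and the report lists at least roughly 55% of the farm as good. A field is good next season with probability $0.55$ if its inspector approves, and $0.45$ otherwise. This is a $(12,0.1)$-net in which the report is the action.

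If about 55% of the fields are good, the manager tells the truth. Every inspector approves, and about 55% are good again.

Now suppose that the farm is $\sigma N$ good fields short, for a small constant $\sigma$. A truthful report is rejected by everyone, so the manager must lie about roughly $\sigma N$ fields. The inspections can be arranged so that any such set of lies is seen by nearly $11\sigma N$ inspectors. Each objection costs $0.1$ good fields in expectation, so the next shortfall is nearly $1.1\sigma N$. No choice of lies closes the gap.

The farm thus holds something that the manager can preserve but cannot create. Yet $k\delta^2=0.12$, and under any sequence of reports written in advance the farm quickly forgets how it started.

## 4 Detecting False Reports

In this section and the next, fix $k$ and $\delta$ with $(k-1)\delta>1$, and a rational $\beta\in(0,1)$. Put $p=(1+\delta)/2$.

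We use the following standard expanders, which are fixed powers of the Margulis–Gabber–Galil graphs ([5]; see [9, Section 8]). There is a constant $Q$ such that, for every power $R$ of 4, one can construct in time polynomial in $R$ a $Q$-regular multigraph on $R$ vertices whose normalized adjacency matrix has norm at most $1/16$ on the vectors with sum zero.

Choose further constants in this order:

1. A rational $\lambda$ with $1/\delta<\lambda<k-1$.
2. A rational $\sigma\in(0,1/(4\lambda)]$ with $e^{1+\lambda}\lambda^{k-\lambda}\sigma^{k-1-\lambda}<1$.
3. The reciprocal $\tau$ of a positive integer, with $\tau\le\sigma$ and $3\tau\le(\delta\lambda-1)\sigma$.
4. The integers $K=2Q$ and $D=(K-1)/\tau$.
5. An integer $N$ for which $\sigma N$, $\lambda\sigma N$ and $\tau N$ are integers. Writing $\varepsilon=2e^{-2\tau^2N/K}$ and $\varphi=2(D\varepsilon)^{1/8}$, we take $N$ so large that $\varphi\le\beta/2$.

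The first lemma is the usual counting argument for expansion. We apply it only to graphs of constant size.

**Lemma 1** *For every $m\ge N$ there is a bipartite graph with $m$ left vertices and $m-\tau N$ right vertices, in which every right vertex has at most $k$ neighbors and every set of $\sigma N$ left vertices has at least $(\lambda\sigma-\tau)N$ neighbors.*

**Proof** Take the union of $k$ independent random perfect matchings between two sets of size $m$, and put $s=\sigma N$. The probability that some $s$ left vertices have all their neighbors among some $\lambda s$ right vertices is at most
$$\binom ms\binom m{\lambda s}\Big(\frac{\lambda s}{m}\Big)^{ks}\le\Big[e^{1+\lambda}\lambda^{k-\lambda}(s/m)^{k-1-\lambda}\Big]^s<1.$$
Fix an outcome with no such set, and delete any $\tau N$ right vertices. □

**Definition 5** The *deficit* of a bit string $y$ is $p|y|$ minus the number of ones in $y$. The string is *high* if its deficit is at most $\tau N$, and *low* if its deficit is at least $(\sigma+\tau)N$.

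We apply the same words to a list of literals (nodes or negated nodes, with repetition allowed) according to its current values. A *wire* is a list of $N$ literals.

A wire may be neither high nor low. A wire consisting of $N$ copies of one literal is high when the literal is true. It is low when the literal is false, because $\sigma+\tau\le1/2<p$.

A *layer* is a set of between $N$ and $KN$ nodes. Depending on its parents and the action, each of these nodes either *approves* or *objects*. Its next value is 1 with probability $p$ in the first case and $1-p$ in the second. Distinct layers will be disjoint.

If $z$ nodes of a layer object at time $t-1$, its expected deficit at time $t$ is $\delta z$. Call the layer *faulty* at time $t$ if its deficit differs from $\delta z$ by more than $\tau N$. By Hoeffding's inequality, this has probability at most $\varepsilon$ given the past and the action. Under the same conditioning, different layers are independent. Conditioning on one time step after another gives, for every plan and starting state,
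$$\Pr[\text{$j$ specified distinct (layer, time) pairs are all faulty}]\le\varepsilon^j. \tag{1}$$

Suppose that a layer is not faulty at time $t$. If none of its nodes objected, it is high. If at least $(\lambda\sigma-\tau)N$ objected, it is low, since
$$\delta(\lambda\sigma-\tau)-\tau\ \ge\ \delta\lambda\sigma-2\tau\ \ge\ \sigma+\tau. \tag{2}$$

**Definition 6** A *checker* has $K$ input wires and a monotone *rule* $f_a:\{0,1\}^K\to\{0,1\}$. The rule may depend on at most two variables of the current action $a$, and it may be constant.

Let $Y_0$ be the concatenation of the inputs. The checker has new layers $Y_1,\dots,Y_D$ with $|Y_j|=KN-j\tau N$. The last of them is its output wire. For $0\le j<D$, the positions of $Y_j$ are joined to the nodes of $Y_{j+1}$ by a graph from Lemma 1, and there are $|Y_j|$ new action variables, which form the *report* on $Y_j$.

For $j\ge1$, the report on $Y_j$ is *admissible* if it is a high string. The report on $Y_0$ consists of $K$ strings of length $N$. It is admissible if $f_a$ equals 1 on the vector indicating which of those strings are high.

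A node of $Y_{j+1}$ approves iff the report on $Y_j$ is admissible and agrees with the current values of $Y_j$ at all positions adjacent to that node.

Every node of a checker has at most $k$ parents and at most $KN+2$ action parents. Call a plan *truthful* if every report always equals the current value of the list it describes.

**Lemma 2** *Let $a$ be the action at time $t$, and suppose that $Y_j$ is not faulty at time $t+j$, for $1\le j\le D$.*

1. *Under a truthful plan, if $f_a$ equals 1 on the vector indicating which inputs are high at time $t$, then the output is high at time $t+D$.*
2. *Under any plan, if $f_a$ equals 0 on the vector indicating which inputs are not low at time $t$, then the output is low at time $t+D$.*

**Proof** In case 1, the report on $Y_0$ is admissible and correct. No node objects, so $Y_1$ is high at time $t+1$. The report on $Y_1$ is then admissible and correct, and so on through $Y_D$.

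In case 2, consider the report on $Y_0$ at time $t$. If it is inadmissible, all of $Y_1$ objects. If it is admissible, monotonicity shows that some low input is reported as high. The report is then wrong in at least $\sigma N$ positions, and by Lemma 1 at least $(\lambda\sigma-\tau)N$ nodes object. Either way, (2) shows that $Y_1$ is low at time $t+1$.

If $Y_j$ is low at time $t+j$, then the report on it is again either inadmissible or wrong in at least $\sigma N$ positions. Hence $Y_{j+1}$ is low one step later. □

A checker still fails with constant probability. To survive an exponential horizon, we now run many checkers in parallel, in the manner of von Neumann [18] and Pippenger [13].

**Definition 7** A *bundle* of width $R$, where $R$ is a power of 4, is a list of $R$ wires. It is *high* if at least $3/4$ of its wires are high, and *low* if at least $3/4$ are low.

A *gate* has two input bundles of width $R$ and a monotone rule $F_a:\{0,1\}^2\to\{0,1\}$, which may depend on at most two action variables and may ignore inputs. Its output is a bundle of width $R'\in\{R,R/4\}$.

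The $i$th output wire is the output of a new checker. This checker reads, in each input bundle, the $Q$ wires indexed by the neighbors of vertex $i$ in the expander on $R$ vertices. Its rule applies $F_a$ to the strict majorities of the two groups.

The gate *misfires* at time $t$ if at least $R'/8$ of its checkers have some layer $Y_j$ that is faulty at time $t+j$.

**Lemma 3** *Under any plan and from any state, a gate misfires at a given time $t$ with probability at most $\varphi^{R'}$. If it does not misfire, both conclusions of Lemma 2 hold for its bundles, with $F_a$ in place of $f_a$.*

**Proof** A misfire is witnessed by $\lceil R'/8\rceil$ checkers and one faulty layer in each. By (1), its probability is at most $2^{R'}(D\varepsilon)^{R'/8}=\varphi^{R'}$.

Consider an input bundle that is high or low at time $t$. Let $S$ index the wires that do not share this status, so that $|S|\le R/4$. Let $g(i)$ be the fraction of the neighbors of $i$ that lie in $S$. The spectral bound gives
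$$\sum_i\big(g(i)-|S|/R\big)^2\le|S|/256\le R/1024.$$
Each $i$ with $g(i)\ge1/2$ contributes at least $1/16$, so there are at most $R/64$ such indices. Discard them for each input that is high or low. This discards at most $R/32\le R'/8$ checkers. Discard also the checkers with a faulty layer, of which there are fewer than $R'/8$.

Each remaining checker sees a strict majority of high wires in each high input, and a strict majority of low wires in each low input. By monotonicity, if either hypothesis of Lemma 2 holds for the gate, it holds for that checker. At least $3/4$ of the checkers remain. □

## 5 Detecting Different Optimal Values

We need a source of hardness with a large gap. Goldwasser, Kalai and Rothblum [7] proved that every language in P has a public-coin interactive proof whose verifier uses polynomial time and logarithmic space, with one-way access to its coins and to the prover's messages. By padding, every language in EXP has such a proof with a verifier using polynomial space and time $2^{\mathrm{poly}(n)}$. We may assume that both error probabilities are at most $1/4$.

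The next lemma converts this proof into a game that behaves correctly from every starting position and is sensitive to the bias of one coin.

The game is given by a Boolean circuit $\Phi:\{0,1\}^m\times\{0,1\}^2\times\{0,1\}\to\{0,1\}^m$. Its positions evolve by
$$x^{(j+1)}=\Phi(x^{(j)},z^{(j)},b^{(j)}).$$
Here $z^{(j)}$ is a pair of fresh independent coins. The first is fair, and the second equals 1 with probability $q$. A player chooses the bit $b^{(j)}$ after seeing $z^{(j)}$. A position *pays* if its first bit is 1.

**Lemma 4** *Let $L\in\mathrm{EXP}$. From a string $w$ of length $n$, one can compute in polynomial time a circuit $\Phi$ and a binary integer $H\ge n$ such that the following hold for $q\in\{\frac12,\ \frac12+\delta2^{-n-1}\}$.*

1. *If $w\in L$ or $q>1/2$, there is a strategy $b^{(j)}=\mu(x^{(j)},z^{(j)})$ under which, for every $x^{(1)}$, the expected number of paying positions among $x^{(1)},\dots,x^{(H)}$ is at least $(1-\beta)H$.*
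2. *If $w\notin L$ and $q=1/2$, this expected number is at most $\beta H$ for every $x^{(1)}$ and every player. This remains true if the player may replace any $x^{(j+1)}$ by $0^m$ before seeing $z^{(j+1)}$.*

**Proof** A *trial* first runs the verifier on $w$, taking its random bits from the fair coins and the prover's bits from the player. It then counts the ones among $\lceil24\cdot4^n/\delta^2\rceil$ tosses of the second coin. The trial succeeds if the verifier accepts or if the frequency of ones exceeds $\frac12+\delta2^{-n-2}$.

By Hoeffding's inequality, the frequency misidentifies $q$ with probability at most $e^{-3}<1/12$. So in case 1 the player can make a trial succeed with probability at least $3/4$. In case 2 no player does better than $1/3$. Pad each trial to a fixed length $T_0$ with $n\le T_0\le2^{\mathrm{poly}(n)}$.

A *test* consists of $\nu$ successive trials and is passed if most of them succeed. It takes $T=\nu T_0$ steps. By the Azuma–Hoeffding inequality, its error is at most $e^{-\nu/18}$, under best play in case 1 and under all play in case 2. Put $M=\lceil3/\beta\rceil$, and choose $\nu$, polynomial in $n$, so that $e^{-\nu/18}\le1/(M^2T)$.

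A position consists of the pay bit, a clock, and polynomial workspace. A *cycle* starts at $0^m$, runs the test for $T$ steps with pay bit 0, and then holds the result of the test in the pay bit for $MT$ steps. The circuit sends every position whose clock is at least $(M+1)T-1$ to $0^m$. On all other positions it increments the clock, whatever the workspace contains. Put $H=2M(M+1)T$. From any start, at most $(M+1)T$ positions precede the first visit to $0^m$.

In case 1, backward induction on the clock gives a strategy $\mu$ that maximizes the probability of passing the test. At least $2M-1$ cycles are completed, so the expected number of paying positions is at least
$$(2M-1)\,MT\,(1-1/M)\ge(1-3/M)H.$$

In case 2, there are at most $H$ visits to $0^m$. Each begins a test that is passed with probability at most $1/(M^2T)$, and abandoning a test cannot increase this probability. A passed test yields at most $MT$ paying positions. The expected total is at most $(M+1)T+H/M\le\beta H$. □

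**Theorem 1** *Let $(k-1)\delta>1$, let $\eta\in(0,1)$ be rational, and let $L\in\mathrm{EXP}$. There are a constant $c=c(k,\delta,\eta)$ and a polynomial-time algorithm that maps each sufficiently long string $w$ to a horizon $h$ and two $(k,\delta)$-nets $B_1,B_2$ with these properties.*

1. *Every node has at most $c$ action parents. The utility has scope at most $c$ and takes values in $\{0,1\}$.*
2. *The nets are identical except for the single table entry of one node that has no parents of either kind. There they differ by less than $2^{-|w|}$.*
3. *For every state $s$, $V_{B_2}(s,h)\ge(1-\eta)h$.*
4. *For every state $s$, $V_{B_1}(s,h)\ge(1-\eta)h$ if $w\in L$, and $V_{B_1}(s,h)\le\eta h$ if $w\notin L$.*

*The lower bounds in items 3 and 4 are achieved by stationary plans.*

**Proof** Take $\beta=\eta/4$ and $n=|w|$, and let $\Phi$ and $H$ come from Lemma 4.

*The nets.* Two parentless nodes $Z_1,Z_2$ supply the coins. Both are fair in $B_1$. In $B_2$, the node $Z_2$ equals 1 with probability $\frac12+\delta2^{-n-1}$. Besides the reports, there are action variables $\mathit{move}$, $\mathit{reset}$ and $u_1,\dots,u_m$.

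Using De Morgan's laws and copy gates, compute every output bit of $\Phi$, and its negation, by a layered monotone circuit of fan-in at most two whose inputs are the literals of $x$, $z$ and $b$. Let this circuit have $\ell-1\ge1$ levels. Replace each of its Boolean gates by a gate as in Definition 7, with input and output width $R$. We choose $R$ below. The inputs to the first level are supplied as follows.

- The literal "$x_i=\alpha$" is a bundle $X_i^\alpha$. These bundles form the *register*.
- A literal of $z$ is a bundle in which every wire repeats the corresponding literal of $Z_1$ or $Z_2$.
- A literal of $b$ is evaluated using $\mathit{move}$, and its value is substituted into the rule of the gate.

Let $O_i^\alpha$ be the bundle at level $\ell-1$ that stands for "bit $i$ of $\Phi$ equals $\alpha$." Level $\ell$ closes the loop. The bundle $X_i^\alpha$ is the output of a gate with rule
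$$[\alpha=0]\quad\text{if }\mathit{reset}=1,\qquad\qquad[u_i=\alpha]\wedge O_i^\alpha\quad\text{if }\mathit{reset}=0.$$
One pass around the loop takes $J=\ell D$ steps. Let $G$ be the number of gates in the loop, and let $R$ be the least power of 4 with $GJ(H+1)2^{-R}\le\beta$. This is polynomial in $n$.

Finally, attach to $X_1^1$ a chain of $\log_4R$ copy gates, each of which divides the width by 4. The chain ends in a single wire $W$ and has delay $E=D\log_4R$. The utility is 1 if $W$ is high and 0 otherwise. The horizon is $h=J(H+1)+E-1$. The construction takes polynomial time, and items 1 and 2 hold with $c=KN+2$.

*Errors and timing.* Let $\mathcal E$ be the event that no gate of the loop misfires at any time before $J(H+1)$. By Lemma 3, $\Pr[\mathcal E]\ge1-\beta$. A signal entering the final chain at a given time meets a misfire there with probability at most $\sum_{i\ge0}\varphi^{4^i}\le2\varphi\le\beta$.

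The loop carries $J$ interleaved plays of the game. Fix an offset $0\le d<J$, and put $t_j=d+jJ$ for $1\le j\le H$. As $d$ and $j$ vary, the times $t_j+E$ are $JH$ distinct steps among $1,\dots,h$. There are $J+E-1$ other steps. Since $H\ge n$ and $E=O(\log n)$, this is at most $\beta h$ for large $n$.

Given any plan, let $z^{(j)}$ and $b^{(j)}$ be the values of $(Z_1,Z_2)$ and $\mathit{move}$ at time $t_j$. If $\mathit{reset}=1$ at time $t_j-D$, put $x^{(j)}=0^m$. Otherwise, let $x^{(1)}$ be the value of $(u_1,\dots,u_m)$ at time $t_1-D$, and for $j>1$ let $x^{(j)}=\Phi(x^{(j-1)},z^{(j-1)},b^{(j-1)})$.

The position $x^{(j)}$ is determined before time $t_j$. The coins $z^{(j)}$ are independent of the earlier history and of the other nodes at time $t_j$. So this is a play of the game, with restarts, by a randomized player who also chooses the starting position.

*Soundness.* We claim that, on $\mathcal E$, every $X_i^\alpha$ with $\alpha\ne x_i^{(j)}$ is low at time $t_j$.

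If $j=1$, or if there was a reset at time $t_j-D$, the rule that produces this bundle is the constant 0, and Lemma 3 applies. No assumption on the starting state is needed here.

Otherwise, by induction, every bundle that stands for a false input literal is low at time $t_{j-1}$. Apply Lemma 3 level by level. Every bundle at level $l<\ell$ whose Boolean gate evaluates to 0 is low at time $t_{j-1}+lD$. In particular $O_i^\alpha$ is low at time $t_j-D$, so $X_i^\alpha$ is low at time $t_j$. This proves the claim.

Thus $W$ can be high at time $t_j+E$ only if $x^{(j)}$ pays, or $\mathcal E$ fails, or the chain misfires. If $w\notin L$, we apply part 2 of Lemma 4 to each offset and obtain
$$V_{B_1}(s,h)\le3\beta JH+\beta h\le\eta h.$$

*Completeness.* Now consider $B_2$, or $B_1$ with $w\in L$, and let $\mu$ be the strategy from part 1 of Lemma 4. Say that the register *spells* $x$ if its high bundles are exactly the $X_i^{x_i}$. Use the same term for the bundles $O_i^\alpha$. Consider the following stationary plan.

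- Report truthfully.
- If the bundles $O_i^\alpha$ spell a string, set $(u_1,\dots,u_m)$ to that string and $\mathit{reset}=0$. Otherwise set $\mathit{reset}=1$ and every $u_i=0$.
- If the register spells $x$, set $\mathit{move}=\mu(x,(Z_1,Z_2))$. Otherwise set $\mathit{move}=0$.

On $\mathcal E$, Lemma 3 shows that the register spells $x^{(1)}$ at time $t_1$ and that its other bundles are low. Suppose that the same holds for $x^{(j)}$ at time $t_j$, where $j<H$. By both parts of Lemma 3, each bundle at level $l<\ell$ is high at time $t_j+lD$ if its Boolean gate evaluates to 1, and low otherwise. The bundles $O_i^\alpha$ therefore spell the next position under $\mu$. The plan does not reset, and at time $t_{j+1}$ the register spells that position, with its other bundles low.

On $\mathcal E$, then, the register follows the play of $\mu$ from $x^{(1)}$. Whenever the $j$th position of that play pays, $W$ is high at time $t_j+E$, unless $\mathcal E$ fails or the chain misfires. The expected total utility is at least
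$$(1-3\beta)JH\ge(1-3\beta)(1-\beta)h\ge(1-\eta)h. \qquad\square$$

**Corollary 1** *Let $(k-1)\delta>1$. Then $BNValue$ is EXP-complete on $(k,\delta)$-nets. For every $\gamma<1/2$ there is a constant $c$ such that no deterministic polynomial-time algorithm approximates $\Delta$ within $\gamma$ on $(k,\delta)$-nets with utilities of scope at most $c$.*

**Proof** Value iteration decides the problem in exponential time, since the numbers of states, actions and steps, and the lengths of all numbers involved, are at most exponential.

In Theorem 1, $\Delta\le\eta$ if $w\in L$, and $\Delta\ge1-2\eta$ otherwise. Taking $\eta=1/5$ and $\theta=h/2$ gives hardness. If $3\eta<1-2\gamma$, an approximation within $\gamma$ also decides $L$, and $\mathrm P\ne\mathrm{EXP}$. □

The constant $1/2$ is best possible, since $\Delta$ always lies in $[0,1]$.

**Corollary 2** *Let $(k-1)\delta>1$. With the horizon in unary, $BNValue$ is PSPACE-complete on $(k,\delta)$-nets.*

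**Proof** The Bellman recursion can be evaluated depth first in polynomial space.

For hardness, take $L\in\mathrm{PSPACE}$ and use its polynomial-time public-coin verifier [16] in Lemma 4. Let the biased coin have $q=p$, so that a constant number of tosses, compared with the threshold $\frac12+\frac\delta4$, suffices in each trial. Then $T_0$, $H$ and $h$ are polynomial in $n$. The proof of items 3 and 4 of Theorem 1 is unchanged. □

## 6 Easier Cases

We now show that the condition $(k-1)\delta>1$ cannot be weakened by much. The first part of the next lemma is a disagreement percolation argument (compare [17] and [14, Theorem 8]). The second part applies the Evans–Schulman bound.

**Lemma 5** *Let $B$ be a $(k,\delta)$-net whose utility has scope at most $c$, and let $s,s'$ be states.*

1. *If $k\delta\le1$, there is a sequence $e_t\to0$, depending only on $k$, $\delta$ and $c$, such that $|V_B(s,h)-V_B(s',h)|\le e_1+\dots+e_h$ for all $h$.*
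2. *Under any blind plan, the expected utilities at time $t$ from $s$ and from $s'$ differ by at most $\sqrt{2c}\,(k\delta^2)^{t/2}$.*

**Proof** For part 1, run one copy of $B$ from $s$ under an optimal plan, and a second copy from $s'$ with the same actions. Use shared independent variables $U_{v,t}$, uniform on $[0,1]$. In each copy, $v=1$ at time $t$ iff $U_{v,t}$ is at most the relevant table entry. Given the whole past, the second copy moves according to the tables of $B$. By backward induction, its expected total utility is at most $V_B(s',h)$.

Call $(v,t)$ *open* if $(1-\delta)/2<U_{v,t}\le(1+\delta)/2$. This has probability $\delta$. The copies can disagree at $(v,t)$ only if it is open and they disagreed on a parent of $v$ at time $t-1$.

Let $A_{v,0}$ be the sure event. Let $A_{v,t}$ be the event that $(v,t)$ is open and $A_{v',t-1}$ holds for some parent $v'$. Disagreement at $(v,t)$ implies $A_{v,t}$. These events are increasing in the set of open pairs, so by Harris's inequality their complements are positively correlated. Hence $\Pr[A_{v,t}]\le a_t$, where
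$$a_0=1,\qquad a_{t+1}=\delta\big(1-(1-a_t)^k\big).$$
Since $k\delta\le1$ and $\delta<1$, we have $\delta(1-(1-a)^k)<a$ for all $a\in(0,1]$. Thus $a_t\to0$. Take $e_t=ca_t$, and exchange $s$ and $s'$ for the reverse inequality.

For part 2, we use the Evans–Schulman bound in the form given in [14, Corollary 7]. Suppose that a Bayesian network has a fair source bit $\xi$, and that the table of each other node $v$ contracts relative entropy by a factor at most $\kappa_v$. Then the mutual information between $\xi$ and a set of nodes is at most the sum, over directed paths from $\xi$ to that set, of the product of the $\kappa_v$ along the path.

Unroll $B$ under the blind plan, and let $\xi$ choose between the starting states $s$ and $s'$. Each table can be realized as a randomized choice of a bit, followed by a flip with probability $(1-\delta)/2$. That flip has contraction factor $\delta^2$ [14, equation (16)]. At most $ck^t$ paths reach the utility's nodes at time $t$, so their information about $\xi$ is at most $c(k\delta^2)^t$. By Pinsker's inequality, this information is at least half the square of the total variation distance between their two conditional distributions. □

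**Theorem 2** *Fix $k$, $\delta$, $c$ and $\eta\in(0,1)$, and consider pairs of $(k,\delta)$-nets with utilities of scope at most $c$.*

1. *If $k\delta\le1$, then $\Delta$ can be approximated within $\eta$ in polynomial time. Moreover, there is a $\rho>0$, independent of the nets and the horizon, such that $\Delta\le\eta$ whenever corresponding table entries differ by at most $\rho$.*
2. *If $k\delta^2<1$, then both statements hold for $\Delta^{\rm blind}$.*

**Proof** We first treat constant horizons. Let $S_t$ be the set of nodes that can influence the utility within $t$ steps, so that $|S_t|\le c(k+1)^t$. In the recursion
$$V_B(s,t)=\max_a\ \mathbb E\big[r(s')+V_B(s',t-1)\mid s,a\big],$$
only the nodes of $S_t$ and the action parents of $S_{t-1}$ matter. The number of settings of those action parents is at most the product of $|S_{t-1}|$ table sizes. For constant $t$, we can therefore tabulate $V_B(\cdot,t)$ exactly in polynomial time.

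If corresponding entries differ by at most $\rho$, the two one-step distributions on $S_{t-1}$ differ by at most $|S_{t-1}|\rho$ in total variation. Induction on $t$ gives
$$|V_{B_1}(s,t)-V_{B_2}(s,t)|\le t^2|S_t|\rho. \tag{3}$$

For long horizons, use Lemma 5 to choose $h_1$ with $C:=e_1+\dots+e_{h_1}\le\eta h_1/8$, and put $h_2=\lceil8h_1/\eta\rceil$. Fix a state $s^*$ and write $v=V_B(s^*,h_1)$. From any state, the optimal value of a block of $h_1$ steps lies in $[v-C,v+C]$. Cutting the horizon into such blocks and a remainder gives
$$\Big|\frac{V_B(s,h)}h-\frac v{h_1}\Big|\le\frac C{h_1}+\frac{h_1}h\le\frac\eta4\qquad\text{for }h\ge h_2.$$

For $h\ge h_2$, therefore, $\Delta$ is within $\eta/2$ of $|V_{B_1}(s^*,h_1)-V_{B_2}(s^*,h_1)|/h_1$. For $h<h_2$ we compute $\Delta$ exactly. By (3), we may take $\rho=\eta/(2h_2c(k+1)^{h_2})$.

For blind plans, take $e_t=\sqrt{2c}\,(k\delta^2)^{t/2}$. At constant horizons we enumerate the polynomially many relevant action sequences, and (3) holds for each of them. Now let $v=V_B^{\rm blind}(s^*,h_1)$. No block earns more than $v+C$, and the best sequence for $s^*$ earns at least $v-C$ from every state. The rest of the proof is the same. □

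The range $1/(k-1)<\delta<1/\sqrt k$ is nonempty for every $k\ge3$. In this range, a disagreement can be decisive for planning and almost invisible under every fixed sequence of actions.

**Corollary 3** *Let $(k-1)\delta>1>k\delta^2$, and let $\eta\in(0,1)$ be rational. For all large $n$ there are $(k,\delta)$-nets $B_1,B_2$ of size polynomial in $n$, differing in one entry by less than $2^{-n}$, with these properties.*

1. *For some $h$ and every state $s$, $V_{B_1}(s,h)\le\eta h$ and $V_{B_2}(s,h)\ge(1-\eta)h$.*
2. *For every blind plan, starting state and time $t$, the expected utilities at time $t$ in the two nets differ by $O(2^{-n})$. The implied constant depends only on $k$, $\delta$ and $\eta$.*

**Proof** Item 1 is Theorem 1 with $L=\emptyset$.

For item 2, change the distribution of $Z_2$ from that of $B_1$ to that of $B_2$ at the times $1,\dots,t$, one after another. By part 2 of Lemma 5, the change at time $t'$ moves the expected utility at time $t$ by at most $2^{-n}\sqrt{2c}\,(k\delta^2)^{(t-t')/2}$. These terms sum to at most $2^{-n}\sqrt{2c}/(1-\delta\sqrt k)$. □

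## 7 Related Work

### Complexity of Planning and Comparison

The problem $BNValue$ and the request for easier cases come from [3]. Planning in unrestricted succinct models was already known to be EXP-complete, and PSPACE-complete for polynomial horizons [11]. Lusena, Goldsmith and Mundhenk [12] proved that additive approximation of optimal plans is EXP-hard for two-phase temporal nets. EXP-hardness for unrestricted tables is thus to be expected. These reductions rely on deterministic dependencies. The contribution of Theorem 1 is that hardness persists under dependencies almost as weak as Theorem 2 permits.

### Computation with Noise

Von Neumann [18] showed how to compute reliably with bundles of noisy gates, and Pippenger [13] used expanders to restore such bundles. Lemma 3 follows their method. Evans and Schulman [4] proved that signals decay when $k\delta^2<1$, and Polyanskiy and Wu [14] developed this into a general theory for Bayesian networks. Gál and Szegedy [6] connected fault tolerance with proof checking, in a different model with adversarial faults.

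Our construction is consistent with the Evans–Schulman bound, because an observing plan opens a noiseless channel from the state to the action. The difficulty is that this channel belongs to a controller who will misuse it whenever that pays. Lemma 2 lets the net use the channel without trusting it. We know of no earlier hardness result for optimal planning in this model when $k\delta^2<1$.

### Sensitivity Analysis and Fading Influence

Laskey [10] and Chan and Darwiche [2] study how inference responds to changes in individual entries. Henrion et al. [8] give experimental evidence that it often responds very little. Boyen and Koller [1] use contraction to control errors in temporal inference. Qu, Lin, Wierman and Li [15] prove that influence decays in networked decision processes with local policies when the total interaction strength at each node is below 1.

Theorem 2 belongs to this line of work. Corollary 3 shows that robustness under every fixed sequence of actions does not imply robustness of optimal values.

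## 8 Discussion

For utilities of bounded scope, weak dependencies do let a designer ignore small disagreements between experts. The guarantee holds up to about $1/\delta$ parents per node, although fixed action sequences are safe up to about $1/\delta^2$. Beyond the first bound, one entry can move the optimal utility per step from nearly 0 to nearly 1, and deciding whether it does is EXP-complete.

Two questions remain. First, our theorems do not classify the in-degree $k=\lfloor1/\delta\rfloor+1$. The loss of one parent occurs in Lemma 1, where the controller may choose lies that share inspectors.

Second, our nets have exponentially many joint actions. Each node reads a bounded but large number of action variables, which it shares with other nodes. The proof does not cover nets with only polynomially many actions, or nets in which each node has a private action variable.

## References

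[1] X. Boyen and D. Koller. Tractable inference for complex stochastic processes. In *Proc. Uncertainty in AI*, 1998.

[2] H. Chan and A. Darwiche. When do numbers really matter? In *Proc. Uncertainty in AI*, 2001.

[3] A. Dekhtyar, J. Goldsmith, and J. L. Pearce. When plans distinguish Bayes nets. *International Journal of Uncertainty, Fuzziness and Knowledge-Based Systems*, 11(Suppl. 2):1–24, 2003. Numbering follows the manuscript of December 31, 2001.

[4] W. S. Evans and L. J. Schulman. Signal propagation and noisy circuits. *IEEE Transactions on Information Theory*, 45(7):2367–2373, 1999.

[5] O. Gabber and Z. Galil. Explicit constructions of linear-sized superconcentrators. *Journal of Computer and System Sciences*, 22(3):407–420, 1981.

[6] A. Gál and M. Szegedy. Fault tolerant circuits and probabilistically checkable proofs. In *Proc. Structure in Complexity Theory*, 1995.

[7] S. Goldwasser, Y. T. Kalai, and G. N. Rothblum. Delegating computation: Interactive proofs for muggles. *Journal of the ACM*, 62(4), 2015.

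[8] M. Henrion, M. Pradhan, B. Del Favero, K. Huang, G. Provan, and P. O'Rorke. Why is diagnosis using belief networks insensitive to imprecision in probabilities? In *Proc. Uncertainty in AI*, pages 307–314, 1996.

[9] S. Hoory, N. Linial, and A. Wigderson. Expander graphs and their applications. *Bulletin of the American Mathematical Society*, 43(4):439–561, 2006.

[10] K. B. Laskey. Sensitivity analysis for probability assessments in Bayesian networks. *IEEE Transactions on Systems, Man, and Cybernetics*, 25(6), 1995.

[11] M. L. Littman. Probabilistic propositional planning: Representations and complexity. In *Proc. 14th National Conference on Artificial Intelligence*, 1997.

[12] C. Lusena, J. Goldsmith, and M. Mundhenk. Nonapproximability results for partially observable Markov decision processes. *Journal of Artificial Intelligence Research*, 14:83–103, 2001.

[13] N. Pippenger. On networks of noisy gates. In *Proc. 26th Symposium on Foundations of Computer Science*, 1985.

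[14] Y. Polyanskiy and Y. Wu. Strong data-processing inequalities for channels and Bayesian networks. In *Convexity and Concentration*. Springer, 2017. Numbering follows arXiv:1508.06025.

[15] G. Qu, Y. Lin, A. Wierman, and N. Li. Scalable multi-agent reinforcement learning for networked systems with average reward. In *Proc. NeurIPS*, 2020. arXiv:2006.06626.

[16] A. Shamir. IP = PSPACE. *Journal of the ACM*, 39(4):869–877, 1992.

[17] J. van den Berg and C. Maes. Disagreement percolation in the study of Markov fields. *Annals of Probability*, 22(2):749–763, 1994.

[18] J. von Neumann. Probabilistic logics and the synthesis of reliable organisms from unreliable components. In *Automata Studies*. Princeton University Press, 1956.
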